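# AN EIGENVECTOR PROOF THAT STRONG MONOTONICITY IMPLIES THE $P_2$-PROPERTY IN SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Answering a question of Gowda and Song (2000), Parthasarathy, Sampangi Raman, and Sriparna (2002) proved that every strongly monotone linear transformation $L$ on the real symmetric matrices has the $P_2$-property. We prove this theorem in a few lines by evaluating the product $(X-Y)L(X-Y)(X+Y)$ at one eigenvector of $L(X-Y)(X-Y)$. The proof needs no diagonalization, matrix inverse, or block decomposition. It also shows that the $P_2$-property holds whenever $L(Z)Z$ has an eigenvalue with positive real part for every nonzero symmetric $Z$. An example shows that this condition is strictly weaker than strong monotonicity.

## 1. Introduction.

Denote by $S^n$ the real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$, and by $S^n_+$ the positive semidefinite cone in $S^n$. The semidefinite linear complementarity problem associated with a linear transformation $L:S^n\to S^n$ and a matrix $Q\in S^n$ asks for an $X$ satisfying

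$$X\in S^n_+,\qquad L(X)+Q\in S^n_+,\qquad \langle X,L(X)+Q\rangle=0.$$

Gowda and Song (2000) introduced the $P_2$-property as a noncommutative version of the $P$-matrix condition. They showed that it guarantees a unique solution for every $Q$ (the GUS-property), and asked whether it follows from strong monotonicity.

The affirmative answer is the main theorem of Parthasarathy et al. (2002, Theorem 4). Their proof reduces $X+Y$ by congruence to $\operatorname{diag}(I_r,0)$ and deduces block forms for $X$ and $Y$. It then passes to a new transformation $\widehat L$, which is again strongly monotone, and obtains contradictory signs for the trace of one block. The theorem can also be derived from a later characterization of the $P_2$-property by Gowda, Song, and Ravindran (2003). That characterization is in terms of congruences and principal subtransformations, so it contains the same reduction. The property is studied further in Sampangi Raman (2004). We have not consulted the full texts of the last two works, and the 2002 proof is the simplest published one known to us.

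Our proof leaves $X+Y$ as it is and works with the other two factors. Strong monotonicity says that their product has positive trace, so it has an eigenvalue in the open right half-plane. A corresponding eigenvector already shows that the triple product is not negative semidefinite.

Testing a matrix inequality on an eigenvector is a classical device. It is the usual proof of the easy half of Lyapunov's stability theorem. See Carlson and Schneider (1963) for semidefinite forms of that theorem, and Hautus (1969) for the related eigenvector test in control theory. The contribution here is the observation that this device proves the $P_2$-property directly.

### 1.1. Preliminaries.

We write $X\succeq0$ for $X\in S^n_+$. For a real square matrix $M$, not necessarily symmetric, $M\preceq0$ means that $x^TMx\le0$ for all $x\in\mathbb R^n$. The conjugate transpose of $u\in\mathbb C^n$ is $u^*$.

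We use three elementary facts.

(1) A real matrix with positive trace has a complex eigenvalue with positive real part, since the trace is the sum of the eigenvalues.

(2) If $X\succeq0$ and $u\in\mathbb C^n$, then $u^*Xu\ge0$, with strict inequality when $Xu\ne0$. Indeed, if $u^*Xu=0$, then the form at $u-tXu$ equals $-2t\|Xu\|^2+O(t^2)$. This is nonnegative for small $t>0$ only if $Xu=0$.

(3) If $M\preceq0$ and $u=a+ib$ with $a,b\in\mathbb R^n$, then $\operatorname{Re}(u^*Mu)=a^TMa+b^TMb\le0$.

**Definition 1.** A linear transformation $L:S^n\to S^n$

(i) is *strongly monotone* if $\langle L(Z),Z\rangle>0$ whenever $0\ne Z\in S^n$;

(ii) has the *$P_2$-property* if

$$X\succeq0,\quad Y\succeq0,\quad (X-Y)L(X-Y)(X+Y)\preceq0\quad\Longrightarrow\quad X=Y.$$

The triple product in (ii) need not be symmetric, in agreement with Example 2 of Parthasarathy et al. (2002). One may instead require the implication only when the product is symmetric. That is a weaker property, so the theorem below covers both conventions.

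## 2. Main results.

**Theorem 1** (Parthasarathy et al. 2002). *Every strongly monotone linear transformation $L:S^n\to S^n$ has the $P_2$-property.*

**Proof.** Let $X,Y\succeq0$ with $Z=X-Y\ne0$. Since $\operatorname{tr}(L(Z)Z)>0$, fact (1) gives a nonzero $u\in\mathbb C^n$ and a number $\lambda$ with

$$L(Z)Zu=\lambda u,\qquad \operatorname{Re}\lambda>0.$$

In particular $Zu\ne0$, so $Xu$ and $Yu$ are not both zero, and $u^*(X+Y)u>0$ by (2). As $Z$ and $L(Z)$ are real and symmetric, $u^*ZL(Z)=\bar\lambda u^*$. Therefore

$$\operatorname{Re}\big(u^*ZL(Z)(X+Y)u\big)=(\operatorname{Re}\lambda)\,u^*(X+Y)u>0.$$

By (3), $ZL(Z)(X+Y)\preceq0$ is impossible. $\square$

**Remark.** The earlier proof recovers the whole trace $\langle L(Z),Z\rangle$ from the triple product. To do so it must cancel the factor $X+Y$, which may be singular. Even when abbreviated with a Moore–Penrose inverse, that argument has to invert $X+Y$ on its range, check that the kernel contributes nothing, and check that the cancellation preserves the sign of the trace. In the proof above nothing is cancelled, and $X+Y$ enters only through the positive number $u^*(X+Y)u$.

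Strong monotonicity was used only to produce $\lambda$. The same proof therefore gives the following statement.

**Corollary 1.** *Let $L:S^n\to S^n$ be linear. If $L(Z)Z$ has an eigenvalue with positive real part for every nonzero $Z\in S^n$, then $L$ has the $P_2$-property.*

The next example shows that Corollary 1 applies to more transformations than Theorem 1.

**Example 1.** Define $L$ on $S^2$ by

$$Z=\begin{bmatrix}a&b\\ b&c\end{bmatrix},\qquad L(Z)=\begin{bmatrix}a+2c&b\\ b&c\end{bmatrix}.$$

Then $\operatorname{tr}(L(Z)Z)=(a+c)^2+2b^2$. For nonzero $Z$ this is positive, except when $Z=\operatorname{diag}(a,-a)$ with $a\ne0$. In that case the trace vanishes, but $L(Z)Z=\operatorname{diag}(-a^2,a^2)$ still has a positive eigenvalue. Hence $L$ has the $P_2$-property by Corollary 1, although it is not strongly monotone.

Thus the converse of Theorem 1, left open by Parthasarathy et al. (2002), fails under either convention. We claim no priority for this. Under the symmetric convention, Gowda et al. (2003) showed that the $P_2$- and GUS-properties coincide for the transformations $X\mapsto AXA^T$, and these can have the GUS-property without being strongly monotone.

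In summary, strong monotonicity makes the sum of the eigenvalues of $L(Z)Z$ positive for each $Z\ne0$, and one eigenvalue with positive real part for each such $Z$ is enough for the $P_2$-property.

## References

Carlson, D., H. Schneider. 1963. Inertia theorems for matrices: The semidefinite case. *J. Math. Anal. Appl.* **6** 430–446.

Gowda, M. S., Y. Song. 2000. On semidefinite linear complementarity problems. *Math. Programming* **88** 575–587.

Gowda, M. S., Y. Song, G. Ravindran. 2003. On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems. *Linear Algebra Appl.* **370** 355–368.

Hautus, M. L. J. 1969. Controllability and observability conditions of linear autonomous systems. *Indag. Math.* **31** 443–448.

Parthasarathy, T., D. Sampangi Raman, B. Sriparna. 2002. Relationship between strong monotonicity property, $P_2$-property, and the GUS-property in semidefinite linear complementarity problems. *Math. Oper. Res.* **27** 326–331.

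Sampangi Raman, D. 2004. *Some Contributions to Semidefinite Linear Complementarity Problem*. Ph.D. thesis, Indian Statistical Institute.
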